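\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Linear Convergence of Resolvent Splitting\\
with Unequal Lipschitz Constants and Evaluation Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

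\begin{document}
\maketitle

\begin{abstract}
Simi and Tam showed that the Malitsky--Tam algorithm finds a zero of a sum of $n$ maximally monotone operators at a linear rate when $n-1$ of them are Lipschitz continuous and suitable strong monotonicity is present. We determine, up to absolute constants, the best rate that any algorithm can achieve on this class. The result covers all Lipschitz constants $L_i$ and all budgets of $N_i$ evaluations of the $i$-th resolvent per round. Let $\mu$ be the sum of the moduli of strong monotonicity and let $\Lambda_i=\min\{L_i,\sum_{j\ne i}L_j\}$. For ill-conditioned problems, the number of rounds per digit of accuracy has order $\mu^{-1}\sum_i\Lambda_i/N_i$ for deterministic algorithms and order $\mu^{-1}(\sum_i\Lambda_i^2/N_i^2)^{1/2}$ for randomised algorithms. The optimal total numbers of evaluations per digit are therefore of order $\mu^{-1}(\sum_i\Lambda_i^{1/2})^2$ and $\mu^{-1}(\sum_i\Lambda_i^{2/3})^{3/2}$. The lower bounds place no restriction on memory, step sizes, query points or the order of evaluations. The deterministic rate is attained by a contraction on $n-1$ copies of the space, which we also apply to a primal-dual problem with infimal convolutions.
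\end{abstract}

\section{Introduction}
The subject of this paper is the cost of solving, in a real Hilbert space $\HH$, the inclusion
\begin{equation}\label{eq:problem}
 \text{find }x\in\HH\text{ such that }0\in\sum_{i=1}^nA_i(x),
\end{equation}
when each maximally monotone operator $A_i$ is available only through its resolvents $J_{\gamma A_i}=(\Id+\gamma A_i)^{-1}$. In applications, the summands differ widely both in their regularity and in the price of their resolvents. The following example is taken from Simi and Tam~\cite{ST}.

\begin{example}\label{ex:pd}
Let $C\colon\HH_1\to\HH_2$ be a nonzero bounded linear operator and let $f_i,g_i$ be proper, closed and convex. Suppose that $\nabla f_i$ is $a_i$-Lipschitz and $g_i$ is $\tau_i$-strongly convex for $2\le i<n$, that $f_n$ is $\sigma$-strongly convex, and that $\nabla g_n$ is $\beta$-Lipschitz, all constants being positive. Minimising $\sum_{i=2}^nf_i(u)+(g_2\Box\cdots\Box g_n)(Cu)$ leads to
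\begin{equation}\label{eq:pd}
 0\in\binom{C^*v}{-Cu}+\sum_{i=2}^{n-1}\binom{\nabla f_i(u)}{0}+\sum_{i=2}^{n-1}\binom{0}{\nabla g_i^*(v)}+\binom{\partial f_n(u)}{\partial g_n^*(v)}.
\end{equation}
In image denoising, the resolvent of the first operator requires the solution of a linear system, whereas the others act pixel by pixel.
\end{example}

A splitting algorithm is \emph{frugal} if it evaluates each resolvent once per iteration~\cite{Ryu}. Malitsky and Tam~\cite{MT} proved that a frugal fixed point iteration for \eqref{eq:problem} must act on at least $n-1$ copies of $\HH$, and constructed one with this \emph{minimal lifting}. Simi and Tam~\cite{ST} proved that it converges linearly if $A_1,\dots,A_{n-1}$ are Lipschitz continuous and either $A_n$ or each of $A_1,\dots,A_{n-1}$ is strongly monotone. They left the question of tight rates open. For two operators, linear rates of Douglas--Rachford and Peaceman--Rachford iterations, many of them tight, are given in \cite{Gis,MV,RTBG,BR,BRT}. Bassett and Barkley~\cite{BB} optimise numerically within a family of frugal schemes for $n$ operators.

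These results concern particular algorithms, all of which use every resolvent equally often. We ask how fast \emph{any} algorithm can be, and how often it has to use each resolvent. Suppose that $A_i$ is $\mu_i$-monotone and $L_i$-Lipschitz, where $\mu:=\sum_i\mu_i>0$ and one $L_i$ may be infinite. Suppose that a \emph{round} pays for $N_i$ evaluations of the $i$-th resolvent, and set
\begin{equation}\label{eq:Gamma}
 \Lambda_i:=\min\Big\{L_i,\sum_{j\ne i}L_j\Big\},\qquad
 \Gamma_1:=\sum_{i=1}^n\frac{\Lambda_i}{N_i},\qquad
 \Gamma_2:=\Big(\sum_{i=1}^n\frac{\Lambda_i^2}{N_i^2}\Big)^{1/2}.
\end{equation}
Our main result (Theorem~\ref{th:main}) states that the best worst-case error after $k$ rounds is, up to a constant factor,
\[
 e^{-\Theta(k\mu/\Gamma_1)}\ \text{ for deterministic algorithms},\qquad
 e^{-\Theta(k\mu/\Gamma_2)}\ \text{ for randomised algorithms},
\]
whenever the corresponding ratio $\Gamma_p/\mu$ exceeds an absolute constant. No constant depends on $n$, and no logarithmic factor is lost. In particular, the one operator that \cite{ST} exempts from Lipschitz continuity behaves as if its Lipschitz constant were the sum of all the others. The theorem also gives the least total cost for arbitrary prices of the resolvents (Corollary~\ref{cor:cost}), and shows that frugality can waste a factor of order $n$.

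The closest lower bounds are due to Woodworth and Srebro~\cite{WS}, who separated deterministic from randomised proximal algorithms for convex sums with a common smoothness constant. Han, Xie and Zhang~\cite{HXZ} treat saddle point problems under span-type restrictions. Zhou~\cite{Zhou} determines the complexity of finite-sum monotone inclusions in terms of a mean-square Lipschitz constant, for linear-span algorithms with forward evaluations. Direct sums of separate hard problems, one for each operator, only yield $\max_i\Lambda_i/N_i$ in our setting. To reach $\Gamma_1$ and $\Gamma_2$, operators that are evaluated at very different frequencies must all delay the same part of the solution. The two constructions that achieve this are the main technical contribution of the paper.

On the algorithmic side, sliding methods~\cite{Lan,KB} separate the costs of a few terms by means of nested loops, and Zhang and Jaillet~\cite{ZJ} update dual blocks at different frequencies in distributed convex optimisation. Our deterministic algorithm is a multirate form of the reduced product space Douglas--Rachford method~\cite{Cam,CKCH}. Our randomised algorithm combines an update of Point-SAGA type~\cite{Def,Luo} and nonuniform sampling~\cite{CERS} with a subspace projection reminiscent of projective splitting~\cite{ES}.

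Section~\ref{s:prel} fixes the model. Section~\ref{s:upper} analyses the two algorithms. Sections~\ref{s:ran} and~\ref{s:det} prove the randomised and deterministic lower bounds. Section~\ref{s:main} contains the main theorem and its application to Example~\ref{ex:pd}, and Section~\ref{s:concl} lists what remains open.

\section{Preliminaries}\label{s:prel}
An operator $A\colon\HH\rightrightarrows\HH$ is \emph{$\mu$-monotone} if $\ip{x-y}{u-v}\ge\mu\|x-y\|^2$ whenever $u\in A(x)$ and $v\in A(y)$. We refer to \cite{BC} for standard facts about such operators. A linear operator $S$ is \emph{skew} if $S^*=-S$, and $e\otimes f$ denotes the map $x\mapsto\ip{f}{x}e$. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\begin{assumption}\label{as}
Let $n\ge2$. The numbers $\mu_i\ge0$ and $L_i\in(0,\infty]$ satisfy $2\mu_i\le L_i$ and $\mu:=\sum_i\mu_i>0$, and at most one $L_i$ is infinite. Each $A_i$ is maximally $\mu_i$-monotone. If $L_i<\infty$, then $A_i\colon\HH\to\HH$ is $L_i$-Lipschitz.
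\end{assumption}

The inequality $2\mu_i\le L_i$ can always be arranged by doubling $L_i$. Under Assumption~\ref{as} there is a unique solution $x^*$, and there are unique $u_i^*\in A_i(x^*)$ with $\sum_iu_i^*=0$. We measure the size of an instance by
\[
 R:=\max\big\{\|x^*\|,\ \|u_1^*\|/L_1,\dots,\|u_n^*\|/L_n\big\}.
\]
Call an index $j$ \emph{dominant} if $L_j>\sum_{i\ne j}L_i$. There is at most one such index, and $\Lambda_i=L_i$ for all others. We write $\Lambda(E):=\sum_{i\in E}\Lambda_i$ for the \emph{weight} of a set of indices, and $\bar\Lambda:=\sum_i\Lambda_i$. Then
\begin{equation}\label{eq:polygon}
 \Lambda_i\le\bar\Lambda/2\quad\text{for all }i.
\end{equation}

An \emph{algorithm} knows the numbers $\mu_i$ and $L_i$. It makes finitely many \emph{calls} and then outputs a point $\hat x$. In a call it chooses an index $i$, a step size $\gamma>0$ and a query point $y\in\HH$, and receives $J_{\gamma A_i}(y)$. All choices are arbitrary measurable functions of the previous answers and, for a randomised algorithm, of a random seed. The instance is fixed before the seed is drawn. The \emph{error} of an algorithm is the least $\varepsilon$ such that $\EE\|\hat x-x^*\|^2\le\varepsilon^2R^2$ on every instance.

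Fix positive integers $N_1,\dots,N_n$, and let $\nu_i$ be the number of calls with index $i$. For an integer $k\ge1$, let $\mathcal E_1(k)$ be the infimum of the errors of deterministic algorithms with $\nu_i\le kN_i$ for all $i$ on every instance. Let $\mathcal E_2(k)$ be the same infimum for randomised algorithms with $\EE\nu_i\le kN_i$. The lower bounds will only use the weaker requirement that the \emph{$p$-load}
\begin{equation}\label{eq:load}
 \sum_{i=1}^n\alpha_i\frac{\nu_i}{N_i},\qquad\text{where }\alpha_i:=\Big(\frac{\Lambda_i}{N_i\Gamma_p}\Big)^p\text{ and so }\sum_i\alpha_i=1,
\end{equation}
is at most $k$ (in expectation if $p=2$).

It is convenient to separate off the strong monotonicity. A \emph{normalised instance} is an inclusion
\begin{equation}\label{eq:normal}
 0\in\mu x+\sum_{i=1}^nB_i(x)
\end{equation}
with $B_i$ maximally monotone, and $L_i$-Lipschitz if $L_i<\infty$. Its size $R$ is defined as before, using $u_i^*\in B_i(x^*)$ with $\mu x^*+\sum_iu_i^*=0$.

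\begin{lemma}\label{lem:normal}
Let $A_i=B_i+\mu_i\Id$ with $2\mu_i\le L_i$.
\begin{enumerate}[(i)]
\item If $(A_i)$ satisfies Assumption~\ref{as}, then $(B_i)$ is a normalised instance of at most twice the size. If $\gamma\mu_i<1$, then $J_{\gamma B_i}$ can be evaluated by one call to $A_i$.
\item If $(B_i)$ is a normalised instance with constants $L_i/2$, then $(A_i)$ satisfies Assumption~\ref{as} and its size is no larger. Every call to $A_i$ can be answered by one call to $B_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\ip{x}{u}\ge\mu_i\|x\|^2$, then $\|u-\mu_ix\|\le\|u\|$. This gives the Lipschitz bound in (i). The other bounds follow from the triangle inequality. Finally, $J_{\gamma A_i}(y)=J_{\gamma'B_i}(y/(1+\gamma\mu_i))$ with $\gamma'=\gamma/(1+\gamma\mu_i)$, and $\gamma'$ ranges over $(0,1/\mu_i)$.
\end{proof}

Sections~\ref{s:upper}--\ref{s:det} deal with normalised instances. All hard instances have the following form.

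\begin{lemma}\label{lem:affine}
Suppose $\mu\le\bar\Lambda$. Let $b\in\HH$ and let $S_i$ be monotone linear operators with $\|S_i\|\le\Lambda_i$. Then $B_i(x):=S_ix-(\Lambda_i/\bar\Lambda)b$ defines a normalised instance with $(\mu\Id+\sum_iS_i)x^*=b$ and $R\le3\|x^*\|$.
\end{lemma}
\begin{proof}
The equation for $x^*$ gives $\|b\|\le2\bar\Lambda\|x^*\|$, and hence $\|u_i^*\|\le3\Lambda_i\|x^*\|$.
\end{proof}

\section{Linear Convergence of Two Multirate Splittings}\label{s:upper}
In the first algorithm, $B_n$ is evaluated at every step. Each other operator is evaluated with its own period, at the average of the points computed during that period. A round defines a map $T\colon\HH^{n-1}\to\HH^{n-1}$, so the lifting is the same as in \cite{MT}. Running sums are needed within a round.

\begin{algorithm}[htb]
\caption{One round $\mathbf z\mapsto T(\mathbf z)$ of a deterministic splitting for \eqref{eq:normal}.\label{alg:det}}
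\KwIn{$\mathbf z=(z_1,\dots,z_{n-1})$; for $i<n$, parameters $\lambda_i>0$ and integer periods $q_i=N_n/N_i$.}
Set $\bar\lambda:=\mu+\sum_{i<n}\lambda_i$\;
\For{$t=1,\dots,N_n$}{
 $x_t:=J_{B_n/\bar\lambda}\big(\sum_{i<n}\lambda_iz_i/\bar\lambda\big)$\;
 \For{each $i<n$ such that $q_i$ divides $t$}{
  $\bar x:=(x_{t-q_i+1}+\dots+x_t)/q_i$ and $z_i\leftarrow z_i+J_{B_i/\lambda_i}(2\bar x-z_i)-\bar x$\;}}
\end{algorithm}

\begin{lemma}\label{lem:det-upper}
Suppose that for $i<n$ the operator $B_i$ is single-valued and satisfies
\begin{equation}\label{eq:reg}
 \|B_i(x)-B_i(y)\|^2\le\lambda_i^2\|x-y\|^2+\lambda_iN_i\ip{x-y}{B_i(x)-B_i(y)}\quad\forall x,y\in\HH.
\end{equation}
Set $\Gamma:=\sum_{i<n}\lambda_i/N_i$ and $V(\mathbf z):=\sum_{i<n}\lambda_iq_i\|z_i\|^2$. Then two rounds started from $\mathbf z$ and $\mathbf z'$ satisfy
\begin{align}
 V(T\mathbf z-T\mathbf z')&\le V(\mathbf z-\mathbf z')-2\mu\textstyle\sum_t\|x_t-x_t'\|^2,\label{eq:descent}\\
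 V(T\mathbf z-T\mathbf z')&\le\big(1-\tfrac1{19}\min\{1,\mu/\Gamma\}\big)V(\mathbf z-\mathbf z').\label{eq:contraction}
\end{align}
The unique fixed point of $T$ is $z_i^*=x^*-u_i^*/\lambda_i$, and at this point $x_t=x^*$ for all $t$.
\end{lemma}
\begin{proof}
Substitution shows that $\mathbf z^*$ is fixed with $x_t=x^*$, and uniqueness will follow from \eqref{eq:contraction}. In the rest of the proof, every vector denotes a difference between the two runs. Strong monotonicity of $\mu\Id+B_n$ gives
\begin{equation}\label{eq:hub}
 \sum_{i<n}\lambda_i\ip{x_t}{x_t-z_i}\le-\mu\|x_t\|^2 .
\end{equation}
Consider one period $P$ of the index $i$, during which $z_i$ has a constant value $z$. Let $y$ be the value of the resolvent at the end of $P$. Put $d:=y-\bar x$ and $u:=\lambda_i(\bar x-z-d)$. Then $(y,u)$ is a difference of two points on the graph of $B_i$, so
\[
 w_P:=q_i\big(\lambda_i\|d\|^2+2\ip{y}{u}\big)\ge0 .
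\]
Expanding $\ip{y}{u}$ gives $\|z+d\|^2-\|z\|^2=2\ip{\bar x}{\bar x-z}-\|d\|^2-2\ip{y}{u}/\lambda_i$. By convexity of $\|\cdot\|^2$,
\begin{equation}\label{eq:period}
 \lambda_iq_i\|z+d\|^2+w_P\le\lambda_iq_i\|z\|^2+2\lambda_i\sum_{s\in P}\ip{x_s}{x_s-z}.
\end{equation}
For $t\in P$ set $E_{i,t}:=\lambda_iq_i\|z\|^2+2\lambda_i\sum_{s\in P,\,s\le t}\ip{x_s}{x_s-z}$. Let $V$ and $V^+$ be the values of $V(\cdot)$ before and after the round. By \eqref{eq:hub} and \eqref{eq:period}, the sum $\sum_iE_{i,t}$ is nonincreasing in $t$ and is at least $V^+$. Moreover,
\begin{equation}\label{eq:gain}
 V-V^+\ge2\mu X+W,\qquad X:=\sum_t\|x_t\|^2,\quad W:=\sum_{i}\sum_{P}w_P .
\end{equation}
This proves \eqref{eq:descent}.

From $z=\bar x-d-u/\lambda_i$ and \eqref{eq:reg} we obtain $\|z\|^2\le9\|\bar x\|^2+9\|d\|^2+3N_i\ip{y}{u}/\lambda_i$. Since $2\ip{x}{x-z}\le3\|x\|^2+\|z\|^2$, it follows that
\[
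 E_{i,t}\le2\lambda_iq_i\|z\|^2+3\lambda_i\sum_{s\in P}\|x_s\|^2\le21\lambda_i\sum_{s\in P}\|x_s\|^2+18N_iw_P .
\]
Sum over $i$ and average over $t$. Each period of $i$ occupies a fraction $1/N_i$ of the round, so $V^+\le21\Gamma X+18W$. By \eqref{eq:gain}, this is at most $18\max\{1,\Gamma/\mu\}(V-V^+)$, which gives \eqref{eq:contraction}.
\end{proof}

For the second algorithm, set $h_i:=1/(3N_i\max\{\mu,\Gamma_2\})$. If no index is dominant, set $\gamma_i:=2h_i$. Otherwise, relabel so that $n$ is dominant and set
\[
 \gamma_n:=2h_n,\qquad\gamma_i:=2h_i+\mu h_n^2\Lambda_n/L_i\quad(i<n).
\]

\begin{algorithm}[htb]
\caption{A randomised splitting for \eqref{eq:normal}. A round consists of $\bar N:=\sum_jN_j$ steps.\label{alg:ran}}
Start from $x=u_1=\dots=u_n=0$\;
\For{each step}{
 draw $i$ with probability $N_i/\bar N$ and set $d:=\big(x-J_{\gamma_iB_i}(x+\gamma_iu_i)\big)/\gamma_i$\;
 $x\leftarrow x-h_id$ and $u_i\leftarrow u_i+d$\;
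 $r:=\big(\mu x+\sum_ju_j\big)/\big(\mu^2+\sum_j(\gamma_jh_j)^{-1}\big)$\;
 $x\leftarrow x-\mu r$ and $u_j\leftarrow u_j-r/(\gamma_jh_j)$ for all $j$\;}
\end{algorithm}

\begin{lemma}\label{lem:ran-upper}
After $k$ rounds of Algorithm~\ref{alg:ran}, we have $\EE\|x-x^*\|^2\le3R^2\exp\big(-k\min\{1,\mu/\Gamma_2\}/114\big)$.
\end{lemma}
\begin{proof}
Write $\sum'$ for a sum over the indices that are not dominant. From $\sum_ih_i^2\Lambda_i^2\le1/9$ and $\mu h_i\le1/3$ we obtain
\begin{equation}\label{eq:par}
 \gamma_iL_i\le1\ \text{ if $i$ is not dominant},\qquad\textstyle\sum'\gamma_ih_iL_i^2\le\frac12 .
\end{equation}
If $n$ is dominant, then also $\mu h_n^2\sum'\gamma_i^{-1}\le1$ and $h_n(\mu+\Lambda_n)\le2/3$.

The last two lines of a step form the orthogonal projection onto the subspace $\mu x+\sum_ju_j=0$ for the quadratic form $V:=\|x\|^2+\sum_j\gamma_jh_j\|u_j\|^2$. This subspace contains $(x^*,u_1^*,\dots,u_n^*)$. From now on we measure all variables from that point. Then the projection does not increase $V$, and every step starts in the subspace.

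Let $d_i$ be the value that $d$ takes if $i$ is drawn. Put $y_i:=x-\gamma_id_i$ and $\hat u_i:=u_i+d_i$. Then $(y_i,\hat u_i)$ is a difference of two points on the graph of $B_i$. Before the projection, drawing $i$ changes $V$ by
\[
 h_i\big(2\ip{x}{u_i}-2\ip{y_i}{\hat u_i}-(\gamma_i-h_i)\|d_i\|^2\big).
\]
The number $\bar h:=h_iN_i/\bar N$ does not depend on $i$. Using $\sum_iu_i=-\mu x$, we find that, conditionally on the past,
\begin{equation}\label{eq:ran-descent}
 \EE V^+\le V-\bar h\big(2\mu\|x\|^2+W/2\big),\qquad W:=\sum_i\gamma_i\|d_i\|^2 .
\end{equation}
If $i$ is not dominant, then $\|u_i\|\le L_i\|y_i\|+\|d_i\|\le L_i\|x\|+2\|d_i\|$. Hence $\sum'\gamma_ih_i\|u_i\|^2\le\|x\|^2+3W/\mu$ by \eqref{eq:par}. If $n$ is dominant, then $u_n=-\mu x-\sum'u_i$ and the Cauchy--Schwarz inequality give $h_n\|u_n\|\le\frac23\|x\|+2\sqrt{W/\mu}$. In either case $V\le4\|x\|^2+19W/\mu$. Thus \eqref{eq:ran-descent} yields $\EE V^+\le(1-\bar h\mu/38)V$. The initial value of $V$ is at most $(1+\frac12+\frac89)R^2$, and the claim follows.
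\end{proof}

\begin{theorem}\label{th:upper}
There are absolute constants $c,C>0$ such that $\mathcal E_p(k)\le C\exp(-ck\min\{1,\mu/\Gamma_p\})$ for $p\in\{1,2\}$ and $k\ge1$.
\end{theorem}
\begin{proof}
The step sizes used below satisfy $\gamma\mu_i<1$, so Lemma~\ref{lem:normal}(i) applies. The case $p=2$ is then Lemma~\ref{lem:ran-upper}.

For $p=1$, relabel so that $n$ is dominant or, if no index is dominant, so that $N_n$ is largest. Run Algorithm~\ref{alg:det} from $\mathbf z=0$ with $\lambda_i=L_i$, replacing each $N_i$ by the largest power of two $N_i'\le\min\{N_i,N_n\}$. Then \eqref{eq:reg} holds, $\Gamma\le2\Gamma_1$ and $V(\mathbf z^*)\le8N_n'\Gamma_1R^2$. Let $\hat x$ be the average of the points $x_t$ over the last $\lceil k/2\rceil$ rounds. Applying \eqref{eq:contraction} to the earlier rounds and \eqref{eq:descent} to these rounds gives
\[
 \|\hat x-x^*\|^2\le\frac{8\Gamma_1R^2}{\mu k}\exp\big(-\lfloor k/2\rfloor\min\{1,\mu/\Gamma_1\}/38\big).
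\]
This suffices if $k\ge\Gamma_1/\mu$. If $k<\Gamma_1/\mu$, the output $0$ suffices.
\end{proof}

\section{A Lower Bound for Randomised Algorithms}\label{s:ran}
The hard instance is built on a tree whose edges are labelled by operators. A vertex can be discovered only by calling, in order, the labels on its path from the root. The solution is spread over so many paths that every sequence of calls misses most of them.

Given a sequence of letters $a_1,\dots,a_T$ from a finite alphabet, say that a word $w_1\cdots w_d$ is \emph{reached} if there are $1\le t_1\le\dots\le t_d\le T$ with $a_{t_l}=w_l$ for all $l$. The empty word is always reached.

\begin{lemma}\label{lem:words}
Suppose the letter $a$ occurs $\nu_a$ times in $a_1,\dots,a_T$. Let $w_1,w_2,\dots$ be independent letters with distribution $\pi$, where $\max_a\pi_a<1$. Then
\[
 \PP(w_1\cdots w_d\text{ is reached})\le\frac{2}{d+1}\Big(\sum_a\frac{\pi_a(1-\pi_a)^2}{\nu_a+1}\Big)^{-1}.
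\]
\end{lemma}
\begin{proof}
Let $a_0$ be a blank symbol. Set $X_0:=0$ and $X_l:=\min\{t\ge X_{l-1}:a_t=w_l\}$, with $\min\emptyset=\infty$. The word $w_1\cdots w_d$ is reached exactly when $X_d<\infty$. For $0\le t\le T$ put $\omega(t):=\sum_{l\ge0}\PP(X_l=t)$, and let $M:=\sum_t\omega(t)$. At each step the chain moves with probability at least $1-\max_a\pi_a$, so $M<\infty$. Also $\PP(X_d<\infty)\le M/(d+1)$.

For each $t$, the chain jumps exactly once from a position $s\le t$ to a position beyond $t$. Therefore
\[
 1=\sum_a\pi_a\sum_{s\le t:\ a\notin\{a_s,\dots,a_t\}}\omega(s).
\]
Multiply by $\omega(t)$ and sum over $t$. This gives $M\ge\frac12\sum_a\pi_a\sum_I\omega(I)^2$, where $I$ runs over the maximal intervals of $\{0,\dots,T\}$ that are free of the letter $a$. There are at most $\nu_a+1$ such intervals. The positions that carry $a$ have total $\omega$-measure at most $\sum_{l\ge1}\PP(X_{l-1}<\infty,\,w_l=a)=\pi_aM$. By the Cauchy--Schwarz inequality, $\sum_I\omega(I)^2\ge(1-\pi_a)^2M^2/(\nu_a+1)$. Solving for $M$ completes the proof.
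\end{proof}

\begin{lemma}\label{lem:tree}
Let $\pi$ be a positive distribution on the alphabet and let $\ell_a>0$. Set
\[
 \theta:=\Big(\sum_a\frac{\pi_a^2}{\ell_a^2}\Big)^{1/2},\qquad\theta_a:=3\Big(\theta+\frac{\pi_a}{\ell_a^2\theta}\Big),
\]
and suppose $\mu\theta_a\le1$ for all $a$. Let $\mathcal V$ be the set of words of length at most $d\ge1$. There are skew matrices $S^a$ on $\RR^{\mathcal V}$ and a nonzero $x\in\RR^{\mathcal V}$ with the following properties.
\begin{enumerate}[(i)]
\item $\|S^a\|\le\ell_a$, and $S^a$ has nonzero entries only at the positions $(w,wa)$ and $(wa,w)$.
\item The vector $b:=(\mu\Id+\sum_aS^a)x$ is supported on the empty word.
\item If a set $F$ of words of length $d$ has probability at least $1/2$ under $\pi^{\otimes d}$, then $\sum_{w\in F}x_w^2\ge\frac18e^{-24\mu\theta d}\|x\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\phi(\emptyset):=1$ and $\phi(wa):=\pi_a\phi(w)/(1+\mu\theta_a)$. Put $\theta(\emptyset):=3\theta$ and $\theta(wa):=\theta_a$. Define $x_w>0$ by
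\[
 x_w^2:=\theta(w)\phi(w)\quad(|w|<d),\qquad x_w^2:=(\theta(w)+1/\mu)\phi(w)\quad(|w|=d),
\]
and set $S^a_{w,wa}=-S^a_{wa,w}:=\pi_a\phi(w)/(x_wx_{wa})$. Then
\[
 (S^a_{w,wa})^2\le\frac{\pi_a(1+\mu\theta_a)}{\theta(w)\theta_a}\le\frac{2\ell_a^2}{9}.
\]
Each row and column of $S^a$ has at most two nonzero entries, so (i) holds.

For a nonempty word $w$ with $|w|<d$ we have $x_w(\sum_aS^ax)_w=\phi(w)-(1+\mu\theta(w))\phi(w)=-\mu x_w^2$. For $|w|=d$ the first term $\phi(w)$ is absent, and the result is again $-\mu x_w^2$. This proves (ii). It also gives $\mu\|x\|^2=x_\emptyset b_\emptyset=1+3\mu\theta\le2$.

Since $\sum_a\pi_a\theta_a=6\theta$, a random word of length $d$ satisfies $\sum_l\theta_{w_l}\le24\theta d$ with probability at least $3/4$. For such a word, $\mu x_w^2\ge\phi(w)\ge e^{-24\mu\theta d}\prod_l\pi_{w_l}$. Summing over those that lie in $F$ gives (iii).
\end{proof}

The next lemma removes any need for a span assumption. It uses the familiar conditioning argument for random rotations; see \cite{Chewi} for a reduction of this kind for a single matrix.

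\begin{lemma}\label{lem:rotation}
In the setting of Lemma~\ref{lem:tree}, assign a letter $a(i)$ to each index $i$, and let $S_i$ be a multiple of $S^{a(i)}$ such that $\sum_iS_i=\sum_aS^a$ and Lemma~\ref{lem:affine} applies. For each integer $T$ there is a random normalised instance with $R\le3\|x\|$ and the following property. For every algorithm, with probability at least $3/4$, either more than $T$ calls are made or
\[
 \|\hat x-x^*\|^2\ge\tfrac12\textstyle\sum_{w\notin\mathcal D}x_w^2,
\]
where $\mathcal D\subseteq\mathcal V$ is the set of words reached by the letters of the calls.
\end{lemma}
\begin{proof}
Let $\HH_0$ be the space of matrices with rows indexed by $\mathcal V$ and with $m:=8|\mathcal V|(T+1)$ columns, with the Frobenius norm. The matrices $S_i$ act on it from the left. Fix a unit vector $f\in\RR^m$, and let $Q$ be a Haar distributed orthogonal map of $\HH_0$. Apply Lemma~\ref{lem:affine} to $QS_iQ^*$ and $Q(bf^\top)$, so that $x^*=Q(xf^\top)$. We embed $\HH_0$ in $\HH$ and extend the linear operators by zero. Components of a query outside $\HH_0$ are returned unchanged and can be ignored.

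Fix the seed and sample $Q$ step by step, beginning with its restriction to $E_0:=\spn\{bf^\top\}$. Suppose that $Q$ has been sampled on a subspace $E_{t-1}$, and that this determines the first $t-1$ answers. Conditionally, $Q$ is uniform among the orthogonal maps with that restriction. The next query is $y=Qe+y^\perp$ with $e\in E_{t-1}$ and $y^\perp\perp QE_{t-1}$. The vector $Q^*y^\perp$ is uniform on a sphere in $E_{t-1}^\perp$. We can therefore sample it by rescaling the projection onto $E_{t-1}^\perp$ of a fresh standard Gaussian matrix $G_t$. This determines
\[
 z:=(\Id+\gamma S_i)^{-1}\big(Q^*y+\gamma(\Lambda_i/\bar\Lambda)bf^\top\big).
\]
We then sample the answer $Qz$ and put $E_t:=E_{t-1}+\spn\{Q^*y,z\}$. The output is treated as one further query that receives no answer.

Let $Z\subseteq\RR^m$ be spanned by the rows of $G_1,\dots,G_{T+1}$, and let $\mathcal D_t$ be the set of words reached by the first $t$ calls. Let $F_t$ be the space of matrices whose row $w$ lies in $Z+\RR f$ for $w\in\mathcal D_t$, and in $Z$ otherwise. If call $t$ has index $i$, then $\mathcal D_t$ is closed in $\mathcal V$ under appending $a(i)$ and under taking prefixes. So $F_t$ is invariant under $S_i$, and hence under $(\Id+\gamma S_i)^{-1}$. By induction $E_t\subseteq F_t$. If the algorithm stops after $t\le T$ calls, then $Q^*\hat x\in F_t$, and so
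\[
 \|\hat x-x^*\|^2\ge\dist(f,Z)^2\textstyle\sum_{w\notin\mathcal D_t}x_w^2 .
\]
The subspace $Z$ is uniformly distributed and has dimension $m/8$. By Markov's inequality, $\dist(f,Z)^2\ge1/2$ with probability at least $3/4$.
\end{proof}

\begin{theorem}\label{th:ran}
Let $\dim\HH=\infty$, $\Gamma_2\ge6\mu$ and $k\ge1$. Every randomised algorithm for normalised instances whose expected $2$-load is at most $k$ has error at least $c\exp(-Ck\mu/\Gamma_2)$, where $c,C>0$ are absolute.
\end{theorem}
\begin{proof}
We first choose an alphabet, numbers $\pi_a,\ell_a$, and a set $G$ of indices that each have a letter of their own. With $\alpha_i$ as in \eqref{eq:load}, we require
\begin{equation}\label{eq:choice}
 \Gamma_2\theta\le1,\qquad\Gamma_2\theta_a\le6,\qquad\sum_{i\in G}\alpha_i\ge\frac12,\qquad
 \frac{\alpha_iN_i\Gamma_2\theta}{2}\le\pi_{a(i)}\le\frac12\quad(i\in G).
\end{equation}

\emph{Case 1: $\alpha_i\le1/2$ for all $i$.} Use one letter for each index, with $\ell_i:=\Lambda_i$ and $\pi_i:=\Lambda_i^2/(N_iY)$, where $Y:=\sum_j\Lambda_j^2/N_j\ge\Gamma_2^2$. Then $\theta=\Gamma_2/Y$, $\theta_i=3\theta+3/(N_i\Gamma_2)$ and $\pi_i=\alpha_iN_i\Gamma_2\theta$. The set $G:=\{i:\pi_i\le1/2\}$ omits at most one index, so \eqref{eq:choice} holds.

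\emph{Case 2: $\alpha_j>1/2$ for some $j$.} Use one letter for $j$ and one for all the other indices, both with $\pi_a:=1/2$ and $\ell_a:=\Lambda_j$. Then $\theta=1/(\sqrt2\Lambda_j)\le1/\Gamma_2$, $\theta_a=6\theta$ and $\alpha_jN_j\Gamma_2\theta=\sqrt{\alpha_j/2}$. So \eqref{eq:choice} holds with $G:=\{j\}$.

Apply Lemma~\ref{lem:tree} with $d:=\lceil384k/(\Gamma_2\theta)\rceil\le385k/(\Gamma_2\theta)$. Divide each $S^a$ among the indices with letter $a$ in proportion to $\Lambda_i$. The resulting matrices satisfy $\|S_i\|\le\Lambda_i$; in Case 2 this uses \eqref{eq:polygon}.

Consider any sequence of calls with load at most $2k$. Its length is at most $T:=\lceil2k\max_iN_i/\alpha_i\rceil$. By \eqref{eq:choice} and the Cauchy--Schwarz inequality,
\[
 \sum_a\frac{\pi_a(1-\pi_a)^2}{\nu_a+1}\ge\frac{\Gamma_2\theta}{8}\sum_{i\in G}\frac{\alpha_iN_i}{\nu_i+1}
 \ge\frac{\Gamma_2\theta}{8}\cdot\frac{1/4}{2k+1}\ge\frac{\Gamma_2\theta}{96k}.
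\]
By Lemma~\ref{lem:words}, the unreached words of length $d$ have probability at least $1/2$, so Lemma~\ref{lem:tree}(iii) applies to them.

Now run the algorithm on the random instance of Lemma~\ref{lem:rotation}. Its load is at most $2k$ with probability at least $1/2$. Hence, with probability at least $1/4$,
\[
 \|\hat x-x^*\|^2\ge\tfrac1{16}\exp(-24\cdot385\,k\mu/\Gamma_2)\,\|x\|^2 .
\]
Since $R\le3\|x\|$, the claimed bound holds for some realisation of the instance.
\end{proof}

\section{A Lower Bound for Deterministic Algorithms}\label{s:det}
We now build the operators while the algorithm runs~\cite{NY}. As in \cite{WS}, the instance contains a path whose next edge is held by operators that have not been called recently. This exploits only one frequency of calls. To exploit all frequencies at once, we let each rarely called operator act on the whole stretch of the path created since its last call, in a way that reduces the decay of the solution along that stretch. A stretch is described by a few exact identities, so that no loss accumulates when the operation is repeated. The identities are those of a summation-by-parts difference operator~\cite{KS} acting on constant and linear functions.

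Fix $\lambda>0$. A \emph{cell} consists of a finite orthonormal set of \emph{vertices}, two distinct vertices $e^-$ and $e^+$ called its left and right \emph{terminals}, a skew operator $S$ on the span of the vertices, and vectors $\xi,\chi$ in that span. With
\[
 D:=S+\lambda(e^+\otimes e^+-e^-\otimes e^-)
\]
and with the \emph{mass} $m:=\|\xi\|^2$, we require
\begin{gather}
 \ip{\xi}{e^\pm}=\lambda^{-1/2},\qquad\ip{\chi}{e^\pm}=\pm\lambda^{-1/2},\qquad\ip{\xi}{\chi}=0,\qquad m/4\le\|\chi\|^2\le m,\label{eq:cell1}\\
 D\xi=0,\qquad D\chi=4\xi/m.\label{eq:cell2}
\end{gather}
A \emph{base cell} has only the two vertices $e^\pm$, with $S=\lambda(e^-\otimes e^+-e^+\otimes e^-)$, $\xi=(e^++e^-)/\sqrt\lambda$ and $\chi=(e^+-e^-)/\sqrt\lambda$. Its mass is $2/\lambda$. The first lemma shows that a cell of small mass attenuates a signal only slightly.

\begin{lemma}\label{lem:transfer}
Suppose a cell has mass $m\le1/\mu$. If $\beta>0$ and
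$\big(\mu\Id+S+\lambda e^-\otimes e^-+\lambda e^+\otimes e^+\big)x=2\lambda\beta e^-$, then $\ip{x}{e^+}\ge\beta/2$.
\end{lemma}
\begin{proof}
The inner product with $x$ gives $\mu\|x\|^2\le2\lambda\beta\ip{x}{e^-}-\lambda\ip{x}{e^-}^2\le\lambda\beta^2$. Since $S\xi=\sqrt\lambda(e^--e^+)$, the inner product with $\xi$ gives $\mu\ip{\xi}{x}+2\sqrt\lambda\ip{x}{e^+}=2\sqrt\lambda\beta$. Finally, $\mu\ip{\xi}{x}\le\sqrt{\mu m\lambda}\,\beta\le\sqrt\lambda\,\beta$.
\end{proof}

To \emph{join} a list of mutually orthogonal cells, we add their operators together with one \emph{skew link} $\lambda(e\otimes f-f\otimes e)$ for each consecutive pair. Here $e$ is the right terminal of one cell and $f$ is the left terminal of the next. The two outermost terminals become the terminals of the union.

\begin{lemma}\label{lem:merge}
Join cells of masses $m_1,\dots,m_r$, and let $m:=\sum_lm_l$. There are absolute constants $\eta\in(0,1/2]$ and $C_1>0$ such that the following hold.
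\begin{enumerate}[(i)]
\item The union is a cell of mass $m$.
\item Suppose $\max_lm_l\le h/4$. After adjoining at most one vertex and adding a skew operator $\Delta$ with $\|\Delta\|\le C_1/h$, the union is a cell of mass $m'\le\min\{m,h\}$. If $\max_lm_l\le m/3$, then moreover $1/m'\ge1/m+2\eta/h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $x=\sum_lx_l$ \emph{matched} if it has equal coordinates at the two ends of each new link. For such a vector, the definitions give $Dx=\sum_lD_lx_l$. All vectors constructed below are matched.

(i):~By induction, assume $r=2$. Put $s:=m_1/m$ and
\[
 \xi:=\xi_1+\xi_2,\qquad\chi:=(s-1)\xi_1+s\chi_1+s\xi_2+(1-s)\chi_2 .
\]
The terminal values, the orthogonality and \eqref{eq:cell2} follow by substitution. Furthermore,
\begin{equation}\label{eq:kappa}
 \frac{\|\chi\|^2}{m}=s^3\frac{\|\chi_1\|^2}{m_1}+(1-s)^3\frac{\|\chi_2\|^2}{m_2}+3s(1-s)\cdot\frac13 .
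\end{equation}
This is a convex combination of numbers in $[1/4,1]$.

(ii):~We first show that any pair $\xi',\chi'$ satisfying \eqref{eq:cell1}, with $m':=\|\xi'\|^2$, can be made to satisfy \eqref{eq:cell2} by a skew correction with
\begin{equation}\label{eq:Delta}
 \|\Delta\|\le4\big(\|D\xi'\|+\|D\chi'-4\xi'/m'\|\big)/\sqrt{m'} .
\end{equation}
Let $P$ be the projection onto $\spn\{\xi',\chi'\}$. Define $F=FP$ by $F\xi':=-D\xi'$ and $F\chi':=4\xi'/m'-D\chi'$. The identity
\[
 \ip{Dx}{y}+\ip{x}{Dy}=2\lambda\big(\ip{x}{e^+}\ip{y}{e^+}-\ip{x}{e^-}\ip{y}{e^-}\big)
\]
gives $\ip{F\xi'}{\xi'}=\ip{F\chi'}{\chi'}=0$ and $\ip{F\xi'}{\chi'}+\ip{\xi'}{F\chi'}=4-4=0$. Thus $PF$ is skew. It follows that $\Delta:=F-F^*(\Id-P)$ is skew, agrees with $F$ on $\xi'$ and $\chi'$, and satisfies \eqref{eq:Delta}. We now distinguish three cases.

\emph{Case 1: $m\le h$ and $\max_lm_l>m/3$.} Use (i) with $\Delta=0$.

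\emph{Case 2: $m\le h$ and $\max_lm_l\le m/3$.} By (i), we can group the list into two cells, again indexed by $1$ and $2$, with $s\in[1/3,2/3]$. Let $\xi,\chi$ be as in (i). By \eqref{eq:kappa}, the ratio $\|\chi\|^2/m$ lies in $[11/36,5/9]$, which is in the interior of $[1/4,1]$. The vector $\varphi:=(\xi_1+\chi_1+\xi_2-\chi_2)/2$ vanishes at both outer terminals and satisfies
\[
 \ip{\varphi}{\xi}=m/2,\qquad\|\varphi\|^2\le m/2,\qquad\|D\varphi\|^2=4/m_1+4/m_2\le18/m .
\]
For $0<\delta\le1/2$ set
\[
 \xi':=\xi-\delta\varphi,\qquad\chi':=\chi+\delta'\varphi,\qquad\delta':=\frac{\delta\ip{\varphi}{\chi}}{m/2-\delta\|\varphi\|^2}.
\]
Then $\ip{\xi'}{\chi'}=0$, $|\delta'|\le3\delta$ and $(1-\delta)m\le m'\le(1-\delta/2)m$. Hence $\|\chi'\|^2/m'=\|\chi\|^2/m+O(\delta)$, and \eqref{eq:cell1} holds whenever $\delta$ is at most an absolute constant $\delta_0\le1/2$. The vectors
\[
 D\xi'=-\delta D\varphi,\qquad D\chi'-\frac{4\xi'}{m'}=\Big(\frac4m-\frac4{m'}\Big)\xi+\frac{4\delta}{m'}\varphi+\delta'D\varphi
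\]
have norm $O(\delta/\sqrt m)$. So $\|\Delta\|=O(\delta/m)$ by \eqref{eq:Delta}. The choice $\delta:=\delta_0m/h$ gives $\|\Delta\|=O(1/h)$ and $1/m'\ge1/m+\delta_0/(2h)$.

\emph{Case 3: $m>h$.} Take the shortest initial part and the shortest final part of the list that have mass at least $h/4$. Both have mass less than $h/2$, so they are disjoint. Regard them as cells $1$ and $2$ by (i), and set
\[
 \xi^-:=(\xi_1-\chi_1)/2,\qquad\xi^+:=(\xi_2+\chi_2)/2 .
\]
These vectors vanish at the inner terminals, so their extensions by zero are matched. They satisfy $h/16\le\|\xi^\pm\|^2\le h/4$ and $\|D\xi^\pm\|\le4/\sqrt h$. Adjoin a new vertex, on which $D$ vanishes, and add a multiple of it to the shorter of $\xi^\pm$ so that their norms agree. Then $\xi':=\xi^++\xi^-$ and $\chi':=\xi^+-\xi^-$ satisfy \eqref{eq:cell1} with $h/8\le m'\le h/2$. Hence $1/m'\ge1/m+1/h$, and \eqref{eq:Delta} gives $\|\Delta\|=O(1/h)$.

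The lemma follows with $\eta:=\delta_0/4$.
\end{proof}

Set $K:=16+2C_1$. We next sort the indices into classes with well separated frequencies.

\begin{lemma}\label{lem:classes}
Suppose $\Gamma_1\ge24K\mu$. There are disjoint sets of indices $\mathcal C_1,\dots,\mathcal C_J$ with weights $\ell_j:=\Lambda(\mathcal C_j)$, and numbers $M_j\ge1$, such that $N_i\le128M_j$ for $i\in\mathcal C_j$ and
\[
 \ell_1\ge2K\mu,\qquad\ell_{j+1}\ge64\ell_j,\qquad\sum_j\frac{\ell_j}{M_j}\ge\frac{\Gamma_1}{6},\qquad
 \sum_{j\ge l}\frac{\ell_j}{M_j^2}\le\frac{2\ell_l}{M_l^2}\quad\text{for all }l.
\]
\end{lemma}
\begin{proof}
For integers $s\ge0$ let $E_s:=\{i:128^s\le N_i<128^{s+1}\}$ and $g_s:=128^{-s}\Lambda(E_s)$. Then $\sum_sg_s\ge\Gamma_1$. Retain $s$ if $g_s\ge2^{-|s-t|}g_t$ for all $t$. For any $t$, a maximiser $s$ of $2^{-|s-t|}g_s$ is retained, by the triangle inequality, and satisfies $g_t\le2^{-|s-t|}g_s$. So the retained $g_s$ sum to at least $\Gamma_1/3$.

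If $s<t$ are both retained, then $\Lambda(E_t)\ge64^{t-s}\Lambda(E_s)$ and $128^{-t}g_t\le64^{s-t}128^{-s}g_s$. Discard the retained sets of weight less than $2K\mu$. By the geometric growth, this removes at most $4K\mu\le\Gamma_1/6$ from the sum. List the remaining sets $E_s$ in increasing order of $s$, with $M_j:=128^s$.
\end{proof}

\begin{theorem}\label{th:det}
Let $\dim\HH=\infty$, $\Gamma_1\ge24K\mu$ and $k\ge1$. Every deterministic algorithm for normalised instances whose $1$-load is at most $k$ has error at least $c\exp(-Ck\mu/\Gamma_1)$, where $c,C>0$ are absolute.
\end{theorem}
\begin{proof}
Take the classes of Lemma~\ref{lem:classes}. Put $h_j:=K/\ell_j$ and $\lambda:=2/h_J$. Then $h_1\le1/(2\mu)$, $h_{j+1}\le h_j/64$ and $\lambda\ge4\mu$, and a base cell has mass $h_J$.

\emph{Step 1: the construction.} We build an instance as in Lemma~\ref{lem:affine}, starting from $S_i=0$. To \emph{give} an operator $F$ to a set $E$ of indices means to add $(\Lambda_i/\Lambda(E))F$ to $S_i$ for each $i\in E$. Each new vertex is chosen orthogonal to all earlier vertices and to all query points submitted so far.

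Cells pass through the levels $J,J-1,\dots,1$ according to the following rules.
\begin{itemize}
\item When a base cell is created, its operator is given to the set of all indices, and the cell is an \emph{output} of level $J$.
\item An output of level $j>1$ is appended to a list kept by level $j-1$.
\item To \emph{close} a level $j<J$, apply Lemma~\ref{lem:merge}(ii) with $h=h_j$ to its list, and give $\Delta$ to the unmarked indices of $\mathcal C_j$. Then output the resulting cell and empty the list. Closing an empty list does nothing.
\item An output of level $1$ is appended to the current \emph{stage}. Once the masses in that stage sum to at least $1/(2\mu)$, the stage is complete and a new one begins.
\end{itemize}
Initially no index is marked and $U:=\emptyset$. The set $U$ will record the indices called since the latest base cell was created. Create a first base cell, with left terminal $e_0$. Set $b:=2\lambda e_0$ and give $\lambda e_0\otimes e_0$ to the set of all indices. A call with index $i$ is handled as follows.
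\begin{enumerate}[(a)]
\item If the complement of $U\cup\{i\}$ has weight less than $\ell_J/2$, create a base cell, give a link to the complement of $U$, and reset $U:=\emptyset$. The link connects the right terminal $e$ of the previous base cell with the left terminal $f$ of the new one. It is the \emph{one-way link} $\lambda(e\otimes e+f\otimes f-2f\otimes e)$ if $e$ ends a completed stage, and the skew link otherwise. Whether or not a cell was created, add $i$ to $U$.
\item Suppose $i\in\mathcal C_j$ with $j<J$. If $i$ and the marked indices of $\mathcal C_j$ together have weight more than $\ell_j/2$, close the levels $J-1,\dots,j$ in this order and then erase the marks in $\mathcal C_j$. Otherwise mark $i$.
\item Answer the call using the operator $S_i$ built so far.
\end{enumerate}
When the algorithm stops, close the levels $J-1,\dots,1$. Create one more vertex $o$, orthogonal also to $\hat x$. Give the final link $\sqrt{\mu\lambda}\,(e\otimes o-o\otimes e)$ to the complement of $U$, where $e$ is the last right terminal.

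Every output of level $j$ has mass at most $h_j$, so Lemma~\ref{lem:merge}(ii) is always applicable. Every output ends with the most recent base cell. Hence a stage is completed before the link leaving it is chosen, and all links inside a stage are skew links.

\emph{Step 2: the instance is admissible and the answers are correct.} By (a) and \eqref{eq:polygon}, the complement of $U$ always has weight at least $\ell_J/2$. By (b), the unmarked part of $\mathcal C_j$ always has weight at least $\ell_j/2$. The operators given to an index $i$ are monotone, and they fall into three families, each with pairwise orthogonal supports:
\begin{itemize}
\item the operators of base cells, which have norm $\lambda$;
\item the links and $\lambda e_0\otimes e_0$, which have norm at most $3\lambda$;
\item if $i\in\mathcal C_j$ with $j<J$, the corrections of level $j$, which have norm at most $C_1/h_j$.
\end{itemize}
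Thus $S_i$ is monotone and $\|S_i\|\le(4+12+2C_1)\Lambda_i/K=\Lambda_i$.

Suppose a call with index $i$ has been answered. We claim that everything given to $i$ afterwards is supported on vertices created afterwards. This is clear for the operators of base cells. The only later link that touches an existing vertex is the next one, and it is withheld from $i$ because $i\in U$. If $i\in\mathcal C_j$ with $j<J$, then $i$ receives no correction while it is marked. Its mark is erased, or is not set at all, only just after the levels $J-1,\dots,j$ have been closed. All later corrections of level $j$ involve only vertices created after that moment. This proves the claim.

The answer lies in the span of the query point and the vertices that existed at the time. By the claim, later additions to $S_i$ annihilate it, so it is the correct answer for the final instance. The construction could be completed in this way after any number of calls. The algorithm therefore stops, with load at most $k$.

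\emph{Step 3: the number of outputs.} Put $W_j:=\sum_{i\in\mathcal C_j}\Lambda_i\nu_i$. Whenever (a) creates a cell, $U\cup\{i\}$ contains more than half the weight of $\mathcal C_J$. Each call is counted in this way at most twice, so there are at most $1+4W_J/\ell_J$ base cells. Similarly, the class $\mathcal C_l$ triggers the closings in (b) at most $2W_l/\ell_l$ times. Hence level $j$ has at most
\[
 r_j:=1+4\sum_{l\le j}W_l/\ell_l
\]
outputs. The bound on the load says that $\sum_i\Lambda_i\nu_i/N_i^2\le k\Gamma_1$. With $g:=\sum_j\ell_j/M_j\ge\Gamma_1/6$, Lemma~\ref{lem:classes} gives
\[
 \sum_j\frac{\ell_jr_j}{M_j^2}\le g+8\sum_l\frac{W_l}{M_l^2}\le g+8\cdot128^2k\Gamma_1\le49\cdot128^2kg .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:harmonic}
 \sum_j\frac{\ell_j}{r_j}\ge\frac{g}{49\cdot128^2k}=\Omega(\Gamma_1/k).
\end{equation}

\emph{Step 4: the total mass.} To an output of level $j$ with mass $m$, assign the number $v$ defined by $1/v=1/m-\eta/h_j$. Then $m+\eta m^2/h_j\le v\le2m$. Suppose that level $j<J$ combines cells with data $(m_l,v_l)$ into a cell with data $(m',v')$. Put $m:=\sum_lm_l$ and $v:=\sum_lv_l$. We claim that
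\begin{equation}\label{eq:virtual}
 1/v'\ge1/v+\eta/h_j,\qquad\text{that is,}\qquad1/m'\ge1/v+2\eta/h_j .
\end{equation}
If $\max_lm_l\le m/3$, this follows from Lemma~\ref{lem:merge}(ii) and $v\ge m$. Otherwise $v-m\ge\eta m^2/(9h_{j+1})$, and so
\[
 \frac1{m'}-\frac1v\ge\frac{v-m}{mv}\ge\frac{\eta}{18h_{j+1}}\ge\frac{2\eta}{h_j}.
\]

Let $V_j$ be the sum of the numbers $v$ over all outputs of level $j$. The function $v\mapsto(1/v+\eta/h_j)^{-1}$ is concave. So \eqref{eq:virtual} and Jensen's inequality give $1/V_j\ge1/V_{j+1}+\eta/(h_jr_j)$. Also $1/V_J\ge1/(2h_Jr_J)\ge\eta/(h_Jr_J)$. Adding these inequalities and using \eqref{eq:harmonic}, we obtain
\[
 \frac1{V_1}\ge\frac\eta K\sum_j\frac{\ell_j}{r_j}=\Omega(\Gamma_1/k).
\]
The number of nonempty stages is therefore $\rho\le1+2\mu V_1=1+O(k\mu/\Gamma_1)$. By Lemma~\ref{lem:merge}(i), each of them is a cell of mass at most $1/\mu$.

\emph{Step 5: the solution.} Consider the equation $(\mu\Id+\sum_iS_i)x^*=b$. Let $\beta_0:=1$, and let $\beta_s$ be the coordinate of $x^*$ at the right terminal of stage $s$. The row of the vertex $o$ gives $\ip{x^*}{o}=\sqrt{\lambda/\mu}\,\beta_\rho$. So the final link contributes $\lambda\beta_\rho$ to the row of the last terminal, exactly as a one-way link would. Consequently, the restriction of $x^*$ to stage $s$ solves the equation of Lemma~\ref{lem:transfer} with $\beta=\beta_{s-1}$. It follows that $\beta_\rho\ge2^{-\rho}$.

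Monotonicity gives $\mu\|x^*\|^2+\lambda\ip{x^*}{e_0}^2\le2\lambda\ip{x^*}{e_0}$, and hence $\|x^*\|^2\le\lambda/\mu$. Since $\hat x\perp o$,
\[
 \|\hat x-x^*\|\ge\ip{x^*}{o}\ge2^{-\rho}\|x^*\|\ge2^{-\rho}R/3 .\qedhere
\]
\end{proof}

\section{Optimal Complexity and a Primal-Dual Algorithm}\label{s:main}
The three preceding theorems combine to give the main result.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Let $\dim\HH=\infty$, consider the class of problems in Assumption~\ref{as}, and let $N_1,\dots,N_n$ be positive integers. Let $p=1$ for deterministic algorithms and $p=2$ for randomised algorithms. If $\Gamma_p\ge C\mu$, then
\[
 c\exp\Big(-C\frac{k\mu}{\Gamma_p}\Big)\le\mathcal E_p(k)\le C\exp\Big(-c\frac{k\mu}{\Gamma_p}\Big)\qquad\forall k\ge1,
\]
and the lower bound holds for all algorithms of the respective kind whose (expected) $p$-load is at most $k$. For every value of $\Gamma_p$, the optimal linear rate satisfies
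\[
 1-\limsup_{k\to\infty}\mathcal E_p(k)^{1/k}=\Theta\big(\min\{1,\mu/\Gamma_p\}\big).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, apply Theorems~\ref{th:ran} and~\ref{th:det} with the constants $L_i/2$, and use Lemma~\ref{lem:normal}(ii). This halves $\Gamma_p$ and leaves the load unchanged. The last assertion follows from the two bounds if $\Gamma_p\ge C\mu$, and from Theorem~\ref{th:upper} alone otherwise.
\end{proof}

Now suppose that a call with index $i$ has price $c_i>0$, and let the algorithm divide its spending as it wishes. Define
\[
 \mathcal K_1:=\frac1\mu\Big(\sum_i(c_i\Lambda_i)^{1/2}\Big)^2,\qquad
 \mathcal K_2:=\frac1\mu\Big(\sum_i(c_i\Lambda_i)^{2/3}\Big)^{3/2}.
\]

\begin{corollary}\label{cor:cost}
There are absolute constants $C',\varepsilon_0>0$ such that the following holds in the setting of Theorem~\ref{th:main}. If $\mathcal K_p\ge C'\sum_ic_i$ and $0<\varepsilon\le\varepsilon_0$, then the least worst-case (expected) cost of achieving error $\varepsilon$ is $\Theta(\mathcal K_p\log(1/\varepsilon))$.
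\end{corollary}
\begin{proof}
Let $\omega_i$ be proportional to $(c_i\Lambda_i)^{p/(p+1)}$ with $\sum_i\omega_i=1$, so that $c_i\Lambda_i=\omega_i^{1+1/p}\mu\mathcal K_p$. For $Y>0$, the budgets $N_i:=\lceil\omega_iY/c_i\rceil$ satisfy
\begin{equation}\label{eq:alloc}
 \Lambda_i/N_i\le\omega_i^{1/p}\mu\mathcal K_p/Y .
\end{equation}
For $Y=\mathcal K_p$ we get $\Gamma_p\le\mu$, and a round costs at most $\mathcal K_p+\sum_ic_i$. Theorem~\ref{th:upper} then gives the upper bound.

For the lower bound take $Y=2\sum_ic_i$. The indices with $\omega_iY\ge c_i$ carry at least half of $\sum_i\omega_i$, and for them \eqref{eq:alloc} is an equality up to a factor of two. Hence $\Gamma_p\ge\mu\mathcal K_p/(4Y)$, which is at least $C\mu$ if $C'\ge8C$. Together with \eqref{eq:alloc}, this gives $\alpha_i/N_i\le16c_i/Y$. An algorithm of cost at most $X>0$ thus has load at most $k:=\lceil16X/Y\rceil$, and $k\mu/\Gamma_p\le64X/\mathcal K_p+O(1)$. The claim follows from Theorem~\ref{th:main}.
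\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[(a)]
\item Both settings of \cite{ST} have $L_1=\dots=L_{n-1}=L$ and $L_n=\infty$. For large $L/\mu$, the optimal number of calls per digit is $\Theta(n^2L/\mu)$ for deterministic algorithms and $\Theta(n^{3/2}L/\mu)$ for randomised ones.
\item For small $\mu$, the best deterministic frugal algorithm costs $\Theta(\bar\Lambda\sum_ic_i/\mu)$ per digit. If $c_i=1$ and $L_i=i^{-2}$, this is $\Theta(n/\mu)$, whereas $\mathcal K_1=\Theta(\log^2n/\mu)$ and $\mathcal K_2=\Theta(1/\mu)$.
\item The hard instances are affine. Both lower bounds remain valid, with the same proofs, if a call may return $A_i(y)$ instead of a resolvent.
\end{enumerate}
\end{remark}

We return to Example~\ref{ex:pd}. The algorithm of \cite{ST} solves one linear system for every pass through the proximal operators. Condition \eqref{eq:reg} allows these two costs to be separated.

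\begin{corollary}\label{cor:pd}
In Example~\ref{ex:pd}, let $N_C$, $N_i^f$ and $N_i^g$ be powers of two such that
\[
 \frac{\|C\|\sqrt{\beta/\sigma}}{N_C}+\sum_{i=2}^{n-1}\frac{a_i/\sigma}{(N_i^f)^2}+\sum_{i=2}^{n-1}\frac{\beta/\tau_i}{(N_i^g)^2}\le1 .
\]
Then Algorithm~\ref{alg:det}, applied to a rescaling of \eqref{eq:pd}, is a $\sqrt{18/19}$-contraction, and its points $x_t$ converge $R$-linearly to the solution of \eqref{eq:pd}. A round uses $N_C$ linear solves, $N_i^f$ proximal steps for $f_i$ and $N_i^g$ for $g_i$. The number of proximal steps for $f_n$ and for $g_n$ is the largest of these numbers. In particular, $O(1+\|C\|\sqrt{\beta/\sigma})$ linear solves per round suffice, regardless of $n$, $a_i$ and $\tau_i$.
\end{corollary}
\begin{proof}
Equip $\HH_1\times\HH_2$ with the inner product $\sigma\ip{u}{u'}+\beta^{-1}\ip{v}{v'}$, and multiply the two rows of \eqref{eq:pd} by $\sigma^{-1}$ and $\beta$. The last operator becomes maximally $1$-monotone and plays the role of $\mu\Id+B_n$. The first is skew with norm $\|C\|\sqrt{\beta/\sigma}$, and we take this number as its parameter $\lambda$. By the Baillon--Haddad theorem \cite[Corollary~18.17]{BC}, an $L$-Lipschitz gradient of a convex function is $1/L$-cocoercive. So the remaining operators satisfy \eqref{eq:reg} with $\lambda=a_i/(\sigma N_i^f)$ and $\lambda=\beta/(\tau_iN_i^g)$, respectively. Lemma~\ref{lem:det-upper} applies with $\Gamma\le\mu=1$. The proximal operators of $g_i^*$ are obtained from those of $g_i$ by Moreau's identity.
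\end{proof}

\section{Conclusions}\label{s:concl}
For the monotone inclusions considered in \cite{ST}, the optimal linear rate is governed by the single vector $(\Lambda_i/N_i)_i$. Its $\ell^1$-norm gives the deterministic rate and its $\ell^2$-norm gives the randomised rate. This determines, up to absolute constants, how the work should be divided among the resolvents and how much randomisation can save.

We have not optimised the absolute constants, and the hard instances have high dimension, so better rates are not excluded in a fixed small dimension. Two further questions are left open. The first is whether the quadratic dependence on the budgets in Corollary~\ref{cor:pd} is optimal for deterministic algorithms when all the operators are subdifferentials; our hard instances are not of that form. The second is whether the rates of Theorem~\ref{th:main} can be attained without knowing the constants $\mu_i$ and $L_i$.

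\end{document}
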